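# Clustering without Separation: Minimax Data Aggregation for Operational Decision Making

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm must solve $K$ stochastic optimization problems with about $N$ observations each. Guarantees for shrinkage and cluster-based pooling compare against an oracle confined to the same family of policies, and clustering is known to help when the clusters are far apart. We compare instead against the oracle that knows the population of problems, which no procedure can beat. Suppose the problems form $M$ clusters with arbitrary distributions on $d$ points. With Poisson sample sizes and $K\ge Md$, a penalized likelihood policy has regret $\tilde O(Md/(NK))$ for strongly convex costs and $\tilde O(\sqrt{Md/(NK)})$ for all bounded costs. It requires no separation between clusters and no knowledge of $M$, and it reserves no data for clustering. When $N,d\gtrsim\log M$, these rates are minimax optimal up to logarithms, already for squared error and for the newsvendor. The guarantees extend to continuous distributions and imperfect clusters. They also hold for fixed sample sizes polylogarithmic in $K$, and some growth of a fixed sample size is necessary. The main tool is an inequality valid for any likelihood in any dimension: if two clustered populations generate samples at squared Hellinger distance $h$, their predictive distributions are at average squared distance $\tilde O(h/N)$.

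## 1. Introduction

A retailer with thousands of products and a short sales history for each can improve its decisions by sharing data across products. Gupta and Kallus (2022) do so with Shrunken-SAA, which pulls the empirical distribution used by sample average approximation (SAA) toward a common anchor. Li, Peng and Rong (2023) observe that one anchor serves a dispersed population poorly. They spend $N_1$ observations per problem to form two clusters and then shrink within each. This helps when the clusters are distant and can hurt when they touch. For general costs, their optimality gap is $\tilde O(K^{-1/2})$ plus a misclassification term that does not vanish as $K$ grows.

Two questions follow. Can one policy approach the best cost attainable by *any* form of data aggregation, for general costs and without separated clusters? If so, how fast?

The main difficulty is that the data reveal the joint law of $N$ observations from a problem, while the cost is incurred on observation $N+1$. Recovering the clusters first does not resolve this. Identifying $M$ clusters can require $2M-1$ observations per problem, and overlapping clusters are estimated very slowly even then.

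We first show that recovery is unnecessary. A clustered model that fits the law of the samples also predicts the next observation, with a squared error that is smaller by a factor of nearly $N$ (Theorem 1). The result assumes no parametric family and no bound on likelihood ratios.

We then analyze a policy that fits a mixture by penalized likelihood and solves each problem under its posterior mixture of clusters. It satisfies an oracle inequality whether the distributions are drawn from a population (Theorem 2) or are fixed and arbitrary (Theorem 3). With $M$ clusters, its predictive error matches, up to logarithms, the rate for estimating the $M$ distributions when all $NK$ observations carry their cluster labels (Corollary 1).

Finally, we establish the limits of pooling. On $d$ support points, the minimax regret is, up to logarithms,

$$
\frac{\min\{1,Md/K\}}{N}\ \text{ for squared error},\qquad
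\sqrt{\frac{\min\{1,Md/K\}}{N}}\ \text{ for the newsvendor}
$$

(Theorem 4). For fixed sample sizes, $N\asymp\log K$ is the threshold at which the newsvendor rate becomes attainable up to a factor $K^{o(1)}$ (Theorem 5).

Section 2 discusses earlier work and Section 3 gives the model. Section 4 states the prediction inequality, Section 5 analyzes the policy, and Section 6 gives the limits. Section 7 concludes. All proofs are in the appendix.

## 2. Literature Review

**Small-data and large-scale optimization.** Gupta and Rusmevichientong (2021) formulate this regime. Gupta and Kallus (2022) and Li, Peng and Rong (2023) treat general costs under Poisson sample sizes and benchmark against the best shrinkage parameters. Cohen, Zhang and Jiao (2022) choose an aggregation level by hypothesis testing. We keep the Poisson model and remove the restriction on the benchmark.

**Empirical Bayes.** Our benchmarks are those of Robbins (1951, 1956). Jiang and Zhang (2009) bound regret by Hellinger distance for Gaussian means, with a cubic logarithmic factor. Saha and Guntuboyina (2020) treat multivariate Gaussians, and Jana, Polyanskiy and Wu (2022) and Shen and Wu (2022) treat Poisson means. Chen and Wu (2026) obtain the sharp factor for compactly supported priors in the univariate Gaussian model. These inequalities rely on the specific likelihood and concern squared error. With an unknown likelihood, Ignatiadis et al. (2023) estimate means and approach the Bayes risk for one fewer replicate.

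Two ideas from this area shape our proof. Chen and Wu (2026) derive Gaussian regret bounds by polynomial approximation, and mention the ratio $(f-f')/(f+f')$ as a function to approximate. Gatmiry, Kelner and Lee (2024) approximate the score of a Gaussian mixture, with means in a union of balls, by piecewise polynomials of polylogarithmic degree. Our Lemma 3 proves a degree bound for arbitrary likelihoods, using finite differences over blocks of observations.

**Mixtures with grouped samples.** Rabani, Schulman and Swamy (2014) and Vandermeulen and Scott (2019) establish the identification threshold $2M-1$. Heinrich and Kahn (2018) show that the minimax rate for a finite mixing distribution is $K^{-1/(4M-2)}$ in regular models. For binary data with a fixed sample size, the Bayes rule is unidentified but the resulting regret is exponentially small (Skibinsky 1968, Li and Yang 2026). The upper bound of Li and Yang assumes that the law of the data is known. Theorem 5(ii) is a version of this known obstruction, included to locate the threshold.

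## 3. Problem Setup

Problem $k\in\{1,\dots,K\}$ has an unknown density $p_k$ with respect to a common $\sigma$-finite measure on a standard Borel space. We observe a sample $S_k$ of $N_k$ independent draws from $p_k$. We then choose $x=(x_1,\dots,x_K)\in\mathcal X$ and pay $\frac1K\sum_k c_k(x_k,\xi_k)$, where $\xi_k\sim p_k$ is a new draw. The set $\mathcal X$ may couple the problems, for example through a shared capacity. We assume that minimizers exist and are selected measurably.

**Assumption 1 (Amount of data).** Let $N\ge1$. One of the following holds.

- **(P)** The $N_k$ are independent Poisson variables with mean $N$, independent of the $p_k$.
- **(F)** $N_k=N$ for all $k$.

**Assumption 2 (Cost).** Each $c_k$ takes values in $[0,\Pi]$. We call the costs *strongly convex* if, in addition, $\mathcal X$ is convex and every $c_k(\cdot,\xi)$ is $\beta$-Lipschitz and $\gamma$-strongly convex.

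A *population* $G$ is a probability distribution over densities. Except in Section 5.2, the $p_k$ are independent draws from an unknown $G$. Let $f_G$ be the resulting density of one sample, including its size. Let $p_G(\cdot\mid S)=\mathbb E_G[p\mid S]$ be the predictive density, defined arbitrarily where $f_G(S)=0$.

Given all the data, the expected cost of $x$ is

$$
Z_G(x)=\frac1K\sum_{k=1}^K\int c_k(x_k,\xi)\,p_G(\xi\mid S_k)\,d\xi .
$$

The *regret* of a policy $\hat x$ is

$$
\mathrm{Reg}_G(\hat x)=\mathbb E\Big[Z_G(\hat x)-\min_{x\in\mathcal X}Z_G(x)\Big].
$$

Every policy has nonnegative regret. A regret bound therefore limits the advantage of every competing method, even one tuned with knowledge of $G$.

Write $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$, and let $\mathrm{KL}$ denote Kullback–Leibler divergence. The letters $C$ and $c$ denote positive universal constants that may change from line to line.

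**Definition 1.** For $L\ge1$, a population is *$L$-clustered* if it is concentrated on a union of at most $e^L$ closed Hellinger balls of radius $\sqrt{L/N}$.

The balls may overlap and may have any weights. Every population with at most $e^L$ atoms qualifies. So does every population of Gaussians with variance $\sigma^2$ and means in an interval of length $\Delta$, with $L=\log(e+\Delta\sqrt N/\sigma)$. For integers $t\ge1$, put

$$
\Lambda_t=t^2(L+t).
$$

## 4. From Fitting the Data to Predicting the Next Observation

For populations $G$ and $G'$, define the predictive error

$$
\ell_{G'}(S)=H^2\big(p_G(\cdot\mid S),\,p_{G'}(\cdot\mid S)\big).
$$

**Theorem 1.** *There is a universal constant $C_0$ with the following property. Let $G$ and $G'$ be $L$-clustered and let $t\ge1$ be an integer. Suppose that (P) holds, or that (F) holds with $N\ge C_0\Lambda_t$. Then*

$$
\int\sqrt{f_Gf_{G'}}\;\ell_{G'}\ \le\ C\,\frac{\Lambda_t}{N}\,\Big(H^2(f_G,f_{G'})+e^{-t}\Big).
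$$

Taking $t$ of order $\log(1/H^2)$ absorbs the last term. The number of clusters enters only through its logarithm, and the dimension of the observations does not enter.

The proof considers a test between the two populations. Choose $G$ or $G'$ by a fair coin, and regard the posterior mean of the coin as a function of the sample. We show that, up to squared error $e^{-t}$, this function involves only interactions among $O(\Lambda_t)$ observations at a time. It is also symmetric in the observations. Hence one further observation accounts for only an $O(\Lambda_t/N)$ fraction of the evidence that distinguishes the populations.

## 5. Likelihood-based Data Pooling for General Cost

Fix a countable family $\mathcal G$ of candidate populations, with penalties satisfying $\sum_{G'\in\mathcal G}e^{-\mathrm{pen}(G')}\le1$.

> **Algorithm 1 (Likelihood-based data pooling).**
>
> 1. Choose $\hat G\in\mathcal G$ that maximizes $\sum_k\log f_{G'}(S_k)-2\,\mathrm{pen}(G')$ to within $1$.
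> 2. Output $\hat x\in\arg\min_{x\in\mathcal X}Z_{\hat G}(x)$.

If $\hat G$ gives weight $w_m$ to the density $q_m$, then problem $k$ is solved under the mixture of the $q_m$ with weights proportional to $w_m\prod_{\xi\in S_k}q_m(\xi)$. Both steps use every observation. Step 1 does not depend on the costs.

From here on, $t=\lceil\log(2NK)\rceil$ and

$$
\varepsilon^2(G)=\frac{\Lambda_t}{N}\inf_{G'\in\mathcal G}\Big\{\mathrm{KL}(f_G\,\|\,f_{G'})+\frac{1+\mathrm{pen}(G')}{K}\Big\}.
$$

### 5.1. When the Distributions Are Random

**Theorem 2.** *Let $G$ and all candidates be $L$-clustered. Suppose that (P) holds, or that (F) holds with $N\ge C_0\Lambda_t$. Then Algorithm 1 satisfies*

$$
\frac1K\sum_k\mathbb E\,\ell_{\hat G}(S_k)\le C\varepsilon^2(G)
\qquad\text{and}\qquad
\mathrm{Reg}_G(\hat x)\le C\,\Pi\,\varepsilon(G).
$$

*For strongly convex costs, $\mathrm{Reg}_G(\hat x)\le C(\beta^2/\gamma)\,\varepsilon^2(G)$.*

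Under (P) there is no condition on $N$, so the result covers a constant amount of data per problem.

### 5.2. When the Distributions Are Fixed

Now let $p_1,\dots,p_K$ be arbitrary and nonrandom, as in Gupta and Kallus (2022). Suppose the problems are uncoupled and share a cost $c$ and a feasible set. The benchmark is the best single rule chosen with knowledge of all the $p_k$:

$$
Z^*=\inf_{x(\cdot)}\frac1K\sum_k\mathbb E\,c(x(S_k),\xi_k).
$$

**Theorem 3.** *Let $G=\frac1K\sum_k\delta_{p_k}$ and $L=t$, and let every candidate have at most $K$ atoms. Suppose that (P) holds, or that (F) holds with $N\ge C_0\Lambda_t$. Then*

$$
\frac1K\sum_k\mathbb E\,c(\hat x_k,\xi_k)-Z^*\le C\,\Pi\,\varepsilon(G).
$$

*For strongly convex costs, the bound is $C(\beta^2/\gamma)\,\varepsilon^2(G)$.*

No clustering hypothesis is needed here, because $G$ has at most $K\le e^t$ atoms.

### 5.3. When Cluster Structure Is Unknown

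Let $\mathcal Q$ be a finite set of densities. Take as candidates all populations

$$
G'=\sum_{m=1}^M\frac{a_m}{a_1+\dots+a_M}\,\delta_{q_m},\qquad M\le K,\quad a_m\in\{1,\dots,K\},\quad q_m\in\mathcal Q,
\tag{1}
$$

with $\mathrm{pen}(G')=M\log(2K|\mathcal Q|)$.

**Corollary 1.**

*(i) For every $G$, every $M\le K$ and all $q_1,\dots,q_M\in\mathcal Q$,*

$$
\varepsilon^2(G)\le C\Lambda_t\Big(\mathbb E_{p\sim G}\min_m\mathrm{KL}(p\,\|\,q_m)+\frac{M\log(2K|\mathcal Q|)}{NK}\Big).
$$

*(ii) On a support of $d$ points, let $\mathcal Q$ consist of the normalized nonzero vectors in $\{0,\dots,\lceil NK\rceil\}^d$. If $G$ has at most $M\le K$ atoms, then with $L=t$,*

$$
\varepsilon^2(G)\le C\,t^4\,\frac{Md}{NK}.
$$

Part (i) trades dispersion within clusters against the number of clusters, and the policy attains the best trade-off automatically.

Part (i) also covers continuous demand. Densities on $[0,1]$ that lie in a Hölder ball of order $\alpha$ and are bounded away from zero have nets with KL radius $\eta^2$ and $\log|\mathcal Q|=O(\eta^{-1/\alpha})$. For $M$ such clusters, a suitable $\eta$ gives $\varepsilon^2=\tilde O\big((M/NK)^{2\alpha/(2\alpha+1)}\big)$. This is the classical rate for one density from $NK/M$ observations (Yang and Barron 1999).

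### 5.4. Connection with Shrinkage and Hard Clustering

Shrunken-SAA with any fixed anchor and shrinkage parameter is a rule $x(\cdot)$. So is its cluster-based version with any fixed boundary and data split. Theorem 3 competes with all of them at once. Theorem 2 also competes with their data-driven versions.

Our oracle does not know which problem belongs to which cluster, and separation determines how much that matters. Suppose $G$ has $M$ atoms at mutual Hellinger distance at least $\Delta$ and the problems are uncoupled. By the proof of Lemma 1, a posterior draw selects the wrong atom with probability at most $Me^{-N\Delta^2/2}$. The oracle is therefore within $\Pi Me^{-N\Delta^2/2}$ of the full-information cost. Thus separation lowers the oracle's cost, but our rate of convergence to that cost does not depend on it.

## 6. Limits of Data Pooling

Let demand take values in $\{1/d,2/d,\dots,1\}$, and let $\mathcal X=[0,1]^K$. We consider mean squared error (MSE), $c(x,\xi)=(x-\xi)^2$, and the newsvendor cost $c(x,\xi)=s(\xi-x)^++(1-s)(x-\xi)^+$ with $s\in(0,1)$. Let $R^*_{\rm MSE}$ and $R^*_{\rm NV}$ denote $\inf_{\hat x}\sup_G\mathrm{Reg}_G(\hat x)$, where $G$ ranges over populations with at most $M$ atoms. Constants with subscript $s$ depend only on $s$.

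### 6.1. Minimax Regret

**Theorem 4.** *Let $M\ge2$ and $\min\{N,d\}\ge C\log M$. Put $\kappa=\min\{1,Md/K\}$. Under (P), for every $K$,*

$$
c\,\frac{\kappa}{N}\le R^*_{\rm MSE}\le C\,t^4\,\frac{\kappa}{N},
\qquad
c_s\sqrt{\frac{\kappa}{N}}\le R^*_{\rm NV}\le C\,t^2\sqrt{\frac{\kappa}{N}} .
$$

*Under (F), the lower bounds hold as stated, and the upper bounds hold when $N\ge Ct^3$.*

For $K\le Md$, no policy improves on the worst-case order of SAA. Beyond that point, Algorithm 1 is optimal up to logarithms. The factor $d$ appears even under MSE, where the decision is a single mean. The oracle uses the whole shape of each distribution to recognize a cluster, so a policy must learn those shapes.

### 6.2. When the Sample Size Is Fixed

**Theorem 5.** *Suppose that (F) holds.*

*(i) For each $\eta\in(0,1)$ there is $C_\eta$ such that, if $N\ge C_\eta\log(2K)$ and $M\le K$, then*

$$
R^*_{\rm NV}\le CK^\eta\sqrt{Md\,t/K}.
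$$

*The same bound, multiplied by $\Pi$, is attainable for every bounded cost.*

*(ii) If $M\ge N+2$ and $d\ge2$, then $R^*_{\rm NV}\ge e^{-C_sN}$ and $R^*_{\rm MSE}\ge e^{-CN}$ for every $K$.*

If $N/\log K\to\infty$ while $N$ stays below $Ct^3$, part (i) matches the newsvendor lower bound of Theorem 4 up to $K^{o(1)}$. If $N/\log K\to0$ and $M\ge N+2$, part (ii) rules out every polynomial rate in $K$.

## 7. Conclusion

One cost-independent model fit attains the minimax regret for pooling clustered problems, up to logarithms. It does so even when the clusters overlap or cannot be identified.

Two limitations remain. We have not determined the exact logarithmic factors, nor the MSE rate for fixed $N$ between $\log K$ and $\log^3K$. Also, the guarantees are statistical: Step 1 of Algorithm 1 is a nonconvex search, and we do not claim a polynomial-time implementation.

## Appendix. Proofs of Formal Results

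We use four standard facts: $\int\sqrt{pq}=1-H^2(p,q)/2$; $\|p-q\|_1\le2H(p,q)$; $H^2(p^{\otimes m},q^{\otimes m})\le mH^2(p,q)$; and $H^2$ is jointly convex. We abbreviate $f=f_G$, $f'=f_{G'}$ and $\ell=\ell_{G'}$. The corresponding densities of exactly $n$ observations are $f_n$ and $f'_n$.

The proof of Theorem 1 rests on three lemmas. Until that proof is complete, $t$ is an arbitrary positive integer.

**Lemma 1.** *Let $G,G'$ be $L$-clustered. Let the sample size be Poisson with mean $N$, or a fixed $n\ge N/4$. Given $S$, draw $p$ and $q$ independently from the posteriors under $G$ and $G'$. Then*

$$
\int\sqrt{ff'}\,e^{N\ell/16}\le\int\sqrt{ff'}\;\mathbb E\big[e^{NH^2(p,q)/16}\mid S\big]\le e^{3L}.
$$

**Proof of Lemma 1.** The first inequality follows from convexity and Jensen's inequality.

Split $G$ into at most $e^L$ pieces of masses $w_a$, each concentrated in one ball. This gives $f=\sum_aF_a$. Likewise $f'=\sum_bF'_b$, with masses $w'_b$. Let $x_{ab}$ be the Hellinger distance between balls $a$ and $b$.

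Balls are convex, so every predictive density of a piece lies in its ball. Integrating out one observation at a time, as in Le Cam (1986), gives $\int\sqrt{F_aF'_b}\le\sqrt{w_aw'_b}\,(1-x_{ab}^2/2)^n$ for sample size $n$. In both sampling models, therefore,

$$
\int\sqrt{F_aF'_b}\le\sqrt{w_aw'_b}\;e^{-Nx_{ab}^2/8}.
$$

The pair $(a,b)$ has posterior probability $F_aF'_b/(ff')$. Multiplied by $\sqrt{ff'}$, this is at most $\sqrt{F_aF'_b}$. For that pair, $H(p,q)\le x_{ab}+4\sqrt{L/N}$, so $NH^2(p,q)/16\le Nx_{ab}^2/8+2L$. The integral is thus at most $e^{2L}\sum_{a,b}\sqrt{w_aw'_b}\le e^{3L}$. $\square$

**Lemma 2.** *Let $Q$ be a fixed density. Let $(b,P)$ be random, where $|b|\le1$ and $P$ is a density with $\|P-Q\|_1\le\delta$. Given $(b,P)$, draw $y_1,\dots,y_t$ independently from $P$. For $J\subseteq[t]$, put $r_J=\mathbb E[b\mid y_J]$ and $\nabla_J=\sum_{T\subseteq J}(-1)^{|J\setminus T|}r_T$. Then*

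$$
\mathbb E|\nabla_{[t]}|\le t!\,(3\delta)^t.
$$

**Proof of Lemma 2.** Let $w$ be the law of $(b,P)$, and write $P^T=\prod_{i\in T}P(y_i)$. We have $\int bP^T\,dw=r_T\int P^T\,dw$ and $r_T=\sum_{J\subseteq T}\nabla_J$. Hence, for $I\subseteq[t]$,

$$
\int b\,(P-Q)^I\,dw
=\sum_{T\subseteq I}(-Q)^{I\setminus T}\,r_T\int P^T\,dw
=\sum_{J\subseteq I}\nabla_J\int P^J(P-Q)^{I\setminus J}\,dw .
$$

Let $a_j=\mathbb E|\nabla_J|$ for $|J|=j$, so that $a_0\le1$. Isolate the term $J=I$, take absolute values, and integrate over $y_I$. With $i=|I|$, this gives

$$
a_i\le\delta^i+\sum_{j<i}\binom ij\delta^{i-j}a_j .
$$

By induction, for $i\ge1$,

$$
a_i\le i!\,(3\delta)^i\big(\tfrac13+e^{1/3}-1\big)\le i!\,(3\delta)^i.\qquad\square
$$

**Lemma 3.** *Let $(b,p)$ be random, where $|b|\le1$ and the law of $p$ is $2L$-clustered. Given $(b,p)$, draw $\xi_1,\dots,\xi_n$ independently from $p$, with $n\ge N/2$. Put $r=\mathbb E[b\mid\xi_1,\dots,\xi_n]$. Then*

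$$
\mathbb E\,\mathrm{Var}(r\mid p,\xi_1,\dots,\xi_{n-1})\le C\frac{\Lambda_t}{N}\big(\mathbb Er^2+e^{-t}\big).
$$

**Proof of Lemma 3.** Given $p$, take the Hoeffding decomposition $r=\sum_{U\subseteq[n]}r^U$ under $p^{\otimes n}$ (Efron and Stein 1981). Its terms are orthogonal. Averaging over the coordinates in a set $B$ preserves $r^U$ if $U\cap B=\emptyset$ and annihilates it otherwise.

Put $W_j=\sum_{|U|=j}\mathbb E(r^U)^2$, where the expectation includes $p$. Then $\sum_jW_j=\mathbb Er^2$. Since $r$ is symmetric, the quantity to be bounded equals $\sum_j(j/n)W_j$.

We will show that, for a universal $C_1$ and every integer $t\ge1$,

$$
\sum_{j\ge C_1n\Lambda_t/N}W_j\le e^{-t}.
\tag{2}
$$

This suffices, because $\Lambda_{t+i}\le(1+i)^3\Lambda_t$ and (2) gives

$$
\sum_j\frac jnW_j\le\frac{C_1\Lambda_t}{N}\,\mathbb Er^2+\sum_{u\ge t}\frac{C_1\Lambda_{u+1}}{N}\,e^{-u}.
$$

*Step 1: Localization.* Set $R=16(6L+5t)/N$ and $m=\lfloor1/(144^2t^2R)\rfloor$. If $m=0$, the sum in (2) is empty for large $C_1$. Otherwise $m\ge cN/\Lambda_t$ and $tm\le n/2$.

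Choose disjoint blocks $B_1,\dots,B_t\subseteq[n]$ of size $m$, and write $y_i=\xi_{B_i}$. The set $A$ of remaining coordinates has $|A|\ge N/4$. Draw $q$ from the posterior of $p$ given $\xi_A$, conditionally independently of everything else. Let $E=\{H^2(p,q)\le R\}$. Lemma 1, with both populations equal to the law of $p$, gives

$$
\mathbb P(E^c)\le e^{6L-NR/16}=e^{-5t}.
$$

On $E$ we have $\|p^{\otimes m}-q^{\otimes m}\|_1\le2\sqrt{mR}\le1/(72t)$.

*Step 2: Differences over blocks.* For $J\subseteq[t]$, put

$$
r_J=\mathbb E[b\mid\xi_A,y_J]=\mathbb E[b\mid\xi_A,q,y_J],
\qquad
\tilde r_J=\mathbb E[b\mid\xi_A,q,y_J,E],
$$

with $\tilde r_J=0$ if $E$ has conditional probability zero. Let $\nabla=\sum_J(-1)^{t-|J|}r_J$, and define $\tilde\nabla$ in the same way from $\tilde r_J$.

Conditionally on $(\xi_A,q,E)$, Lemma 2 applies with $P=p^{\otimes m}$, $Q=q^{\otimes m}$ and $\delta=1/(72t)$. Thus $\mathbb E[|\tilde\nabla|1_E]\le24^{-t}$. Moreover, $|r_J-\tilde r_J|\le2\,\mathbb P(E^c\mid\xi_A,q,y_J)$, and both $|\nabla|$ and $|\tilde\nabla|$ are at most $2^t$. Therefore

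$$
\mathbb E\nabla^2\le2^t\,\mathbb E|\nabla|\le2^t\big(24^{-t}+3\cdot2^te^{-5t}\big).
\tag{3}
$$

*Step 3: From blocks to degrees.* Given $p$, project onto the Hoeffding terms whose index set meets every block. This projection annihilates $r_J$ unless $J=[t]$, so $\nabla$ and $r=r_{[t]}$ have the same projection. Let $\omega_j$ be the probability that a uniform $j$-subset of $[n]$ meets every block. By symmetry,

$$
\sum_j\omega_jW_j\le\mathbb E\nabla^2.
$$

The sequence $\omega_j$ is nondecreasing. Form a random set $U$ by including each index independently with probability $1/m$. It meets every block with probability at least $(1-e^{-1})^t$, and $\mathbb Ee^{|U|}\le e^{2n/m}$. Hence, for $j\ge2n/m+3t$,

$$
\omega_j\ge(1-e^{-1})^t-\mathbb P(|U|>j)\ge(1-e^{-1})^t-e^{-3t}\ge2^{-t}.
$$

Together with (3), this yields

$$
\sum_{j\ge2n/m+3t}W_j\le6^{-t}+3\cdot8^te^{-5t}\le e^{-t}.
$$

Since $2n/m+3t\le C_1n\Lambda_t/N$ for large $C_1$, (2) follows. $\square$

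**Proof of Theorem 1.** Write $H_n^2=H^2(f_n,f'_n)$. Integrating out the last observation gives

$$
\int\sqrt{f_nf'_n}\;\ell=H_{n+1}^2-H_n^2 .
$$

We first show that, if $N\ge C_0\Lambda_t$ and $n\ge N/2$, then

$$
H_{n+1}^2-H_n^2\le C\frac{\Lambda_t}{N}\big(H_n^2+e^{-t}\big).
\tag{4}
$$

Let $b$ be a uniform sign. Draw $p$ from $G$ if $b=1$ and from $G'$ otherwise. The law of $p$ is $2L$-clustered. A sample $S$ of size $n$ has density $F=(f_n+f'_n)/2$, and

$$
r_n=\mathbb E[b\mid S]=\frac{f_n-f'_n}{f_n+f'_n},\qquad \mathbb Er_n^2\le H_n^2 .
$$

Since $\sqrt{f_nf'_n}=F\sqrt{1-r_n^2}$, we have pointwise

$$
\sqrt{f_nf'_n}\;\ell=2F\Big(\sqrt{1-r_n^2}-\mathbb E\big[\sqrt{1-r_{n+1}^2}\mid S\big]\Big).
\tag{5}
$$

*Samples with $|r_n|>1/2$.* Their $\sqrt{f_nf'_n}$-measure is at most $4H_n^2$. Put $v=16(3L+t)/N$. Then $\ell\le v+(16/N)e^{N(\ell-v)/16}$. By Lemma 1, these samples contribute at most $4vH_n^2+16e^{-t}/N$.

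*Samples with $|r_n|\le1/2$.* For $|a|\le1/2$ and $|x|\le1$,

$$
\sqrt{1-a^2}-\frac{a(x-a)}{\sqrt{1-a^2}}-\sqrt{1-x^2}
=\frac{(x-a)^2}{\sqrt{1-a^2}\,\big(1-ax+\sqrt{(1-a^2)(1-x^2)}\big)}
\le\frac52(x-a)^2 .
$$

Because $\mathbb E[r_{n+1}\mid S]=r_n$, (5) shows that these samples contribute at most $5\,\mathbb E\,\mathrm{Var}(r_{n+1}\mid S)$.

Fix $S$, and regard $g=r_{n+1}$ as a function of the last observation. For independent posterior draws $p,q$,

$$
\mathrm{Var}(g\mid S)=\mathbb E\big[\mathrm{Var}_p\,g+\tfrac12(\mathbb E_pg-\mathbb E_qg)^2\mid S\big].
$$

If $H^2(p,q)\le1/4$, then $\int\min\{p,q\}\ge1/2$. Integrate the inequality $(\mathbb E_pg-\mathbb E_qg)^2\le2(g-\mathbb E_pg)^2+2(g-\mathbb E_qg)^2$ against $\min\{p,q\}$ to get

$$
(\mathbb E_pg-\mathbb E_qg)^2\le4(\mathrm{Var}_p\,g+\mathrm{Var}_q\,g).
$$

By Lemma 1, $\mathbb P(H^2(p,q)>1/4)\le e^{6L-N/64}$, which is at most $e^{-t}/N$ for large $C_0$. Hence

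$$
\mathbb E\,\mathrm{Var}(r_{n+1}\mid S)\le5\,\mathbb E\,\mathrm{Var}(r_{n+1}\mid p,S)+2e^{-t}/N .
$$

Now apply Lemma 3 with $n+1$ observations and add the two contributions. Since $H_n\le H_{n+1}$, we obtain

$$
H_{n+1}^2-H_n^2\le C\frac{\Lambda_t}{N}\big(H_{n+1}^2+e^{-t}\big).
$$

For large $C_0$ the factor $C\Lambda_t/N$ is at most $1/2$, and rearranging gives (4). Taking $n=N$ proves the theorem under (F).

*Poisson sample sizes.* Let $\pi_n=\mathbb P(N_1=n)$. Then $H^2(f,f')=\sum_n\pi_nH_n^2$, and we must bound $\sum_n\pi_n(H_{n+1}^2-H_n^2)$.

If $N\ge C_0\Lambda_t$, apply (4) to the terms with $n\ge N/2$. The remaining terms total at most $2e^{-N/8}\le e^{-t}/N$.

If $N<C_0\Lambda_t$, put $n_0=\lceil2N+t\rceil\le C\Lambda_t$. A Chernoff bound gives $\mathbb P(N_1\ge n_0)\le e^{-t}$. Since $\pi_{n-1}=n\pi_n/N$,

$$
\sum_n\pi_nH_{n+1}^2=\sum_n\frac nN\pi_nH_n^2\le\frac{n_0}{N}H^2(f,f')+2e^{-t}.
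$$

This has the required form because $1<C_0\Lambda_t/N$. $\square$

**Proof of Theorem 2.** Recall that $t=\lceil\log(2NK)\rceil$. Put $\lambda=c_1N/\Lambda_t$, where $c_1\le1/768$ is a sufficiently small universal constant.

*Step 1: An exponential moment.* If $\lambda\ell\le1$, then $e^{\lambda\ell}\le1+2\lambda\ell$. If $\lambda\ell>1$, then $e^{\lambda\ell}\le e^{N\ell/16}e^{-\Lambda_t/(32c_1)}$, because $\lambda\le N/32$. Theorem 1 and Lemma 1 therefore give, for each candidate,

$$
\int\sqrt{ff'}\,e^{\lambda\ell}
\le1-\tfrac12H^2(f,f')+2c_1C\big(H^2(f,f')+e^{-t}\big)+e^{-t}
\le1+\frac1K .
\tag{6}
$$

*Step 2: The fitted population.* We use the penalized likelihood argument of Barron and Cover (1991) and Zhang (2006). Define

$$
\Psi=\sum_{G'\in\mathcal G}e^{-\mathrm{pen}(G')}\prod_k\sqrt{\frac{f_{G'}(S_k)}{f(S_k)}}\;e^{\lambda\ell_{G'}(S_k)} .
$$

By (6) and independence, $\mathbb E\Psi\le e$. Keep only the term of $\hat G$ and use its near-optimality. For every $G'\in\mathcal G$,

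$$
\lambda\sum_k\ell_{\hat G}(S_k)\le\log\Psi+\mathrm{pen}(G')+\frac12\sum_k\log\frac{f(S_k)}{f_{G'}(S_k)}+\frac12 .
$$

Take expectations, use $\mathbb E\log\Psi\le1$, and minimize over $G'$. The result is

$$
\lambda\sum_k\mathbb E\,\ell_{\hat G}(S_k)\le\frac{2}{c_1}K\lambda\,\varepsilon^2(G),
$$

which is the first claim.

*Step 3: Decisions.* Let $x^*$ minimize $Z_G$, and put $\bar\ell=\frac1K\sum_k\ell_{\hat G}(S_k)$. Both brackets in

$$
\Gamma=\big[Z_G(\hat x)-Z_G(x^*)\big]+\big[Z_{\hat G}(x^*)-Z_{\hat G}(\hat x)\big]
$$

are nonnegative, and

$$
\Gamma=\frac1K\sum_k\int\big(c_k(\hat x_k,\xi)-c_k(x^*_k,\xi)\big)\big(p_G-p_{\hat G}\big)(\xi\mid S_k)\,d\xi .
$$

Hence $\Gamma\le2\Pi\sqrt{\bar\ell}$. For strongly convex costs, put $\delta^2=\frac1K\sum_k\|\hat x_k-x_k^*\|^2$. Strong convexity and the Cauchy–Schwarz inequality give

$$
\gamma\delta^2\le\Gamma\le2\beta\delta\sqrt{\bar\ell},
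\tag{7}
$$

so $\Gamma\le4\beta^2\bar\ell/\gamma$. Taking expectations completes the proof. $\square$

**Proof of Theorem 3.** Write $\varepsilon=\varepsilon(G)$. Let $x_{G'}(S)$ minimize the expected cost under $p_{G'}(\cdot\mid S)$. The rule $x_G$ attains $Z^*$.

Draw $p\sim G$ and a sample $S$ from $p$. Define

$$
D_{G'}=c(x_{G'}(S),\cdot)-c(x_G(S),\cdot),\qquad
u_{G'}=\|D_{G'}\|_\infty,\qquad
X_{G'}=\int D_{G'}\,\big(p-p_G(\cdot\mid S)\big).
$$

Also put $T=\|p-p_G(\cdot\mid S)\|_1$ and $V=(T^2+\mathbb E[T^2\mid S])/2$. Then $\mathbb E[X_{G'}\mid S]=0$ and $|X_{G'}|\le u_{G'}T$. Lemma 1 with $G'=G$ and Jensen's inequality give

$$
\mathbb Ee^{NV/64}\le e^{3L}.
\tag{8}
$$

The inequality $e^{x-x^2/2}\le1+x+x^2/2$ holds for all real $x$. It implies that, for $z\ge0$,

$$
\mathbb E\big[\exp(zX_{G'}-z^2u_{G'}^2V)\mid S\big]\le1 .
$$

Multiply the $k$th factor of each product in $\Psi$ by this exponential, evaluated at $(p_k,S_k)$. By (6), the expectations of the $K$ factors have average at most $1+1/K$. By the arithmetic–geometric mean inequality, their product is at most $e$. In addition, $\sum_k\mathbb E\log(f/f')(S_k)=K\,\mathrm{KL}(f\|f')$. Step 2 above thus yields

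$$
\frac1K\sum_k\mathbb E\big[\lambda\ell_k+zX_k-z^2u_k^2V_k\big]\le C\lambda\varepsilon^2,
\tag{9}
$$

where the subscript $k$ means evaluation at $(\hat G,p_k,S_k)$.

The excess cost over $Z^*$ equals

$$
\mathbb E\big[Z_G(\hat x)-\min Z_G\big]+\frac1K\sum_k\mathbb EX_k .
$$

The first term is bounded by Step 3 above and (9) with $z=0$. It remains to bound the second.

For bounded costs, $u_k\le\Pi$, and (8) gives $\mathbb EV\le192L/N$. Taking $z=\lambda\varepsilon/\Pi$ in (9) bounds the second term by $C\Pi\varepsilon$.

For strongly convex costs, (7) applied to one problem gives $u_k\le2\beta^2\sqrt{\ell_k}/\gamma$. Take $z=\lambda\gamma/\beta^2$. Since $\ell_k\le2$,

$$
z^2u_k^2V_k\le4\lambda^2\ell_kV_k\le\lambda\ell_k+8\lambda^2\big(V_k-\tfrac1{4\lambda}\big)^+ .
$$

By (8), the last term has average expectation at most

$$
\frac{512\lambda^2}{N}\,e^{3L-\Lambda_t/(256c_1)}\le\frac{512\lambda^2e^{-t}}{N}\le\frac1K\le C\lambda\varepsilon^2 .
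$$

So (9) bounds the second term by $C(\beta^2/\gamma)\varepsilon^2$. $\square$

**Proof of Corollary 1.** There are at most $(K|\mathcal Q|)^M$ candidates with $M$ terms, so the penalties satisfy the summability condition.

For (i), assign each $p$ to a minimizing $q_m$. Let $w_m$ be the resulting masses, discarding those equal to zero. Put $a_m=\lceil Kw_m\rceil$. The candidate (1) then has weights at least $w_mK/(K+M)$. By convexity of KL divergence,

$$
\mathrm{KL}(f_G\|f_{G'})\le\frac MK+N\,\mathbb E_{p\sim G}\min_m\mathrm{KL}(p\|q_m),
$$

which gives (i).

For (ii), put $n=\lceil NK\rceil$ and normalize the vector $(\lceil np(i)\rceil)_{i\le d}$. The resulting $q\in\mathcal Q$ satisfies $\mathrm{KL}(p\|q)\le\log(1+d/n)\le d/n$. Apply (i) with $\log|\mathcal Q|\le Cdt$ and $\Lambda_t=2t^3$. $\square$

**Proof of Theorem 4.** If $K\ge Md$, the upper bounds follow from Theorem 2 and Corollary 1. Otherwise use SAA. With $n\ge1$ observations, its expected excess over the full-information cost is at most $1/n$ for MSE and $1/\sqrt n$ for the newsvendor. Since $\mathbb E[1/\max\{N_k,1\}]\le2/N$, the upper bounds follow in this case too.

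We prove both lower bounds with one construction. For MSE, set $s=1/2$.

*Step 1: The populations.* Put $D=\lfloor d/24\rfloor$ and $M'=\lfloor M/2\rfloor$. Since $d\ge C\log M$, the Gilbert–Varshamov bound supplies $u_1,\dots,u_{M'}\in\{\pm1\}^D$ that pairwise differ in at least $D/4$ places. Encode an observation as

$$
\xi=\frac{16D\,Z+4(I-1)+O}{d},\qquad Z\in\{0,1\},\quad I\in[2D],\quad O\in[4].
$$

Put $Y=1$ if $O\in\{1,4\}$ and $Y=-1$ otherwise. Define a base law $p_m^0$ as follows.

- $Z$ is independent of $(I,O)$, with $\mathbb P(Z=0)=s$.
- $I$ is uniform on $[2D]$.
- If $I\le D$, then $Y=u_{m,I}$. If $I>D$, then $Y$ is a uniform sign.
- Given $(I,Y)$, the two possible values of $O$ are equally likely.

Draw $v_1,\dots,v_{M'}$ independently and uniformly from $\{\pm1\}^D$. Let $G_v$ be uniform on the densities

$$
p_{m,b}=p_m^0\,(1+b\,a\,g_m),\qquad
g_m=\frac{Z-1+s}{20}+v_{m,I-D}\,Y\,1\{I>D\},
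$$

for $m\in[M']$ and $b=\pm1$. Here $a>0$ is defined by $Na^2=\sqrt\kappa/400$. Under $p_m^0$, the function $g_m$ has mean zero and second moment at most one.

*Step 2: Reduction to guessing a sign.* Consider problem 1; the same argument applies to every problem. Let $\rho=\mathbb E_{G_v}[b\mid S_1]$ and $a'=as(1-s)/20$. The predictive probability of $Z=0$ is $s-a'\rho$. The predictive mean is $\mu_0+(16D/d)a'\rho$, where $\mu_0$ is a constant.

The interval $(8D/d,16D/d)$ contains no demand values and has length at least $1/6$. On it, the convex newsvendor objective has slope $-a'\rho$. Project $\hat x_1$ onto the closure of this interval and rescale the result to $\varphi\in[-1,1]$. The conditional newsvendor regret is then at least $a'(|\rho|-\varphi\rho)/12$.

For MSE, let $\varphi\in\{\pm1\}$ be the sign of $\hat x_1-\mu_0$. The conditional regret is at least $\big(a'(|\rho|-\varphi\rho)/6\big)^2$.

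Since $a^2\sqrt N=\sqrt{\kappa/N}/400$, both lower bounds follow once we show that, averaged over $v$,

$$
\mathbb E\big[|\rho|-\varphi\rho\big]\ge a\sqrt N/20
\tag{10}
$$

for every function $\varphi$ of the data with values in $[-1,1]$.

*Step 3: Information in the other problems.* Fix $m$, and let $\mathbb P_0$ be the law of a sample from $p_m^0$. Write

$$
\prod_i\big(1+ba\,g_m(\xi_i)\big)=\psi_0+b\,\psi_1,
$$

where $\psi_0$ and $\psi_1$ collect the terms of even and odd degree. Terms of different degrees are orthogonal under $\mathbb P_0$. Under both (P) and (F), the part of degree $j$ has second moment at most $(Na^2)^j/j!$.

A sample from group $m$ has density $\psi_0$ relative to $\mathbb P_0$. Its KL divergence from $\mathbb P_0$ is therefore at most $\cosh(Na^2)-1\le(Na^2)^2$.

Let $\mathcal D=(S_2,\dots,S_K)$. Revealing the group of each of these problems shows that the mutual information satisfies $I(v_m;\mathcal D)\le(K/M')(Na^2)^2$. Put $\bar v=\mathbb E[v_m\mid\mathcal D]$. Pinsker's inequality and the independence of the coordinates of $v_m$ give

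$$
\mathbb E\|\bar v\|^2\le2\,I(v_m;\mathcal D)\le\frac{2K(Na^2)^2}{M'} .
\tag{11}
$$

*Step 4: Proof of (10).* Let $E_m$ be the event that the observations in $S_1$ with $I\le D$ agree with $u_m$ and with no other codeword. These events are disjoint, and $\mathbb P_0(E_m^c)\le Me^{-N/8}$. On $E_m$, the density of $S_1$ relative to $\mathbb P_0$ is $\psi_0/M'$, and $\rho=\psi_1/\psi_0$.

The integrand in (10) is nonnegative. It thus suffices to show that, for each $m$,

$$
\mathbb E_0\big[1_{E_m}(|\psi_1|-\varphi\psi_1)\big]\ge a\sqrt N/20 .
$$

Under $\mathbb E_0$, the sample $S_1$ has law $\mathbb P_0$ and is independent of $(v,\mathcal D)$.

Write $\psi_1=a(A+B)+\psi'$, where

$$
A=\sum_i\frac{Z_i-1+s}{20},\qquad B=\sum_{i:I_i>D}v_{m,I_i-D}Y_i,
$$

and $\psi'$ collects the terms of degree at least three. Then $\mathbb E_0|A|\le\sqrt N/40$ and $\mathbb E_0|\psi'|\le(Na^2)^{3/2}\le a\sqrt N/400$.

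Let $\bar B$ be $B$ with $v_m$ replaced by $\bar v$. Conditioning on $(S_1,\mathcal D)$ gives $\mathbb E_0[1_{E_m}\varphi B]\le\mathbb E_0|\bar B|$. By (11), $M'\ge M/3$ and $D\ge d/48$,

$$
\mathbb E_0\bar B^2=\frac{N}{2D}\,\mathbb E\|\bar v\|^2\le N\Big(\frac{12}{400}\Big)^2 .
$$

Since $N\ge C\log M$, with probability at least $1/2$ the event $E_m$ holds and at least $N/4$ observations have $I>D$. Both conditions depend only on the $I_i$, almost surely under $\mathbb P_0$. Given the $I_i$, the variable $B$ is a sum of independent uniform signs. A sum of $j$ such signs has mean absolute value at least $\sqrt{j/3}$. Hence $\mathbb E_0[1_{E_m}|B|]\ge\sqrt N/7$.

Combining these estimates,

$$
\mathbb E_0\big[1_{E_m}(|\psi_1|-\varphi\psi_1)\big]
\ge a\sqrt N\Big(\frac17-\frac{2}{40}-\frac{12}{400}-\frac{2}{400}\Big)\ge\frac{a\sqrt N}{20}.\qquad\square
$$

**Proof of Theorem 5.** *Part (i).* Run Algorithm 1 over the candidates of Corollary 1(ii) with at most $M$ terms. These candidates and $G$ are $L$-clustered with $L=\log(eK)$.

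Fix a candidate $G'$, and put $j=\lceil\eta\log(2K)\rceil$. Split $N+1$ coordinates into a set $I$ of size $j$ and its complement $A$. Draw $p\sim(G+G')/2$, and let $q$ be an independent posterior draw given $\xi_A$.

We center the coordinates in $I$ at $q$, as in the higher-order bias corrections of Robins et al. (2008). That is, we expand

$$
\int\prod_{i\in A}p(\xi_i)\prod_{i\in I}(p-q)(\xi_i)\,d(G-G')(p).
$$

The leading term is $f_{N+1}-f'_{N+1}$. Each other term is, up to sign, a marginal of $f_N-f'_N$ multiplied by copies of $q$. Integrating absolute values and averaging over $q$ gives

$$
\|f_{N+1}-f'_{N+1}\|_1\le2^j\|f_N-f'_N\|_1+2\,\mathbb E\|p-q\|_1^j .
$$

For large $C_\eta$ we have $|A|\ge N/4$. Splitting at $\|p-q\|_1=e^{-1/\eta}$ and applying Lemma 1 then gives

$$
\mathbb E\|p-q\|_1^j\le e^{-j/\eta}+2^j\exp\big(6L-Ne^{-2/\eta}/64\big)\le\frac1K .
$$

Consequently,

$$
\int f_N\,\|p_G(\cdot\mid S)-p_{G'}(\cdot\mid S)\|_1
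\le\|f_{N+1}-f'_{N+1}\|_1+\|f_N-f'_N\|_1
\le CK^\eta H(f_N,f'_N)+\frac2K .
\tag{12}
$$

Repeat Step 2 of the proof of Theorem 2 with the constant $H^2(f_N,f'_N)/2$ in place of $\lambda\ell$. This is valid because $(1-x)e^x\le1$. It gives $\mathbb EH^2(f_G,f_{\hat G})\le CMdt/K$.

There are at most $e^{CMdt}$ candidates. By Hoeffding's maximal inequality, the sample averages of $\|p_G(\cdot\mid S_k)-p_{G'}(\cdot\mid S_k)\|_1$ exceed their means by at most $C\sqrt{Mdt/K}$ in expectation, uniformly over candidates. Combining this with (12) and the formula for $\Gamma$ in the proof of Theorem 2 proves (i).

*Part (ii).* For MSE, set $s=1/2$. Use only the demand values $1/d$ and $1$, and let $z$ be the probability of the lower one. Put $\rho=\min\{s,1-s\}/2$ and

$$
z_i=s+\rho\,\frac{2i-N-1}{N+1},\qquad w_i=2^{-N-1}\binom{N+1}{i},\qquad 0\le i\le N+1 .
$$

Let $G_0$ give $z_i$ mass proportional to $w_iz_i^{-N}$. By symmetry, $\int z^N(z-s)\,dG_0=0$. Also $G_0(\{z_i\})\ge\tau w_i$ with $\tau=(s/2)^N$. Hence

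$$
G_\pm=G_0\pm\tau\sum_i(-1)^iw_i\,\delta_{z_i}
$$

are populations with at most $N+2$ atoms.

Differences of order $N+1$ annihilate polynomials of degree at most $N$. So $G_+$ and $G_-$ generate data with the same law, for every $K$. However, the two values $\int z^N(z-s)\,dG_\pm$ have opposite signs and common magnitude

$$
\Delta=\tau\,(N+1)!\,\Big(\frac{\rho}{N+1}\Big)^{N+1}\ge\tau\Big(\frac\rho e\Big)^{N+1}.
$$

Consider the sample in which all $N$ demands are low, and let $\pi\le1$ be its probability. On this sample, the two predictive probabilities of low demand are $s\pm\Delta/\pi$. The two demand values differ by at least $1/2$. For any policy, the regrets under $G_+$ and $G_-$ therefore sum to at least $\Delta/2$ for the newsvendor and at least $\Delta^2/2$ for MSE. $\square$
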